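# Which partial solutions make increase-only partial inverse problems tractable? A classification by the free part

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a partial inverse combinatorial problem with only weight increases, a leader raises weights at minimum total cost until some optimal solution of the follower contains a required set. This is easy if the required set is a complete solution, and Ley and Merkert asked which milder conditions suffice. For five lower-level problems, we answer this question for all conditions that restrict only the *free part*, the graph or matroid in which the required set has to be completed.

For shortest paths on directed acyclic graphs, assignments and min cuts, only the number $N$ of completions matters. These problems can be solved in time $N\cdot\mathrm{poly}$. On every class of free parts with superpolynomial $N$, time $N^{1-\varepsilon}\cdot\mathrm{poly}$ is impossible under a non-uniform, almost-everywhere version of the strong exponential time hypothesis. For min spanning trees, a recursively enumerable class of free parts is tractable if and only if it has bounded treewidth, assuming $\mathrm{FPT}\neq\mathrm{W}[1]$. For matroids given by an independence oracle, a class is tractable if and only if its circuits have bounded size. This last result needs no complexity assumption.

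**Keywords:** Bilevel Optimization, Inverse Problems, Computational Complexity, Branch and Bound, Treewidth, Matroids

**Mathematics Subject Classification:** 90C27, 90C60, 68Q17, 05B35

## 1 Introduction

A partial inverse combinatorial problem (PICP) asks for a cheapest change of weights after which a given set $R$ extends to an optimal solution of a lower-level problem. We study the version PICP-W+, in which no weight may be lowered. If the lower level is solvable in polynomial time, so is the task of making one specified solution optimal [1, 14]. The difficulty lies in choosing the completion of $R$.

Ley and Merkert [14] proved that this choice is $\mathcal{NP}$-hard for shortest paths on directed acyclic graphs (DAGs) and for assignments. They also designed a branch-and-bound method that enlarges $R$ until it is complete. They closed by asking which conditions on $R$, weaker than completeness, give polynomial solvability, since branching could then aim for such conditions. As a test case, they named paths whose required arcs are all connected to a terminal.

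The main contribution of this paper is a classification of all such conditions that can be expressed in terms of the *free part*. This is the structure in which $R$ still has to be completed, and it is what branching simplifies. The rest of the instance is unrestricted. There are three different answers, summarized in Table 1.

| Lower level | Tractable classes | Upper bound | Excluded running time | Assumption |
|---|---|---|---|---|
| Shortest path on a DAG, assignment, min cut (Theorem 3.1) | polynomial number $N$ of completions | $N m^{O(1)}$ | $N^{1-\varepsilon}m^{O(1)}$ | SETH\* |
| Min spanning tree (Theorem 4.1) | bounded treewidth $\omega$ | $m^{O(\omega+1)}$ | $m^{o(\omega/\log\omega)}$ | ETH, recursively enumerable class |
| Min matroid basis (Theorem 5.1) | bounded circuit size $c$ | $m^{O(c^3)}$ | $o(m^{c})$, for $c\ge3$ | independence oracle |

*Table 1: PICP-W+ by free part, for instances of size $m$. The lower bounds apply to every class that violates the condition in the second column. SETH\* is defined in Section 2.3.*

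The first row says that no structure of the free part helps in the worst case. Under the stated hypothesis, enumeration is essentially optimal even if the free part is a chain of diamonds or a disjoint union of 4-cycles. In particular, the method of [14] has the best possible exponent on every class with superpolynomially many completions. The reason is an unconditional construction: every free part occurs in instances whose inverse costs evaluate an arbitrary given Boolean formula (Theorem 3.2). The other two rows give new polynomial algorithms that cope with exponentially many completions.

Throughout, ties on the lower level are resolved in favour of the leader. Section 2 introduces free parts and reviews earlier work. Section 3 treats paths, assignments and cuts, Section 4 spanning trees, and Section 5 matroids.

## 2 Partial inverse problems and their free parts

### 2.1 Definition and notation

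An instance consists of a ground set $E$, rational weights $d$, a family $Y\subseteq 2^E$ of lower-level solutions and a required set $R$. A *completion* is a solution $y\in Y$ with $R\subseteq y$. Its *inverse cost* is
$$\operatorname{inv}(y)=\min\Big\{\sum_{e\in E}w_e \;:\; w\ge0,\ (d+w)(y)\le(d+w)(y')\ \ \forall y'\in Y\Big\}.$$
The problem PICP-W+ is to find $\mathrm{OPT}=\min_y\operatorname{inv}(y)$, where $y$ ranges over all completions. We may assume that $w$ vanishes on $y$, because resetting these entries to zero keeps $y$ optimal.

We write $m$ for the size of the instance and $x^+=\max\{x,0\}$. Input graphs have no parallel arcs or edges, and every instance is assumed to have a completion.

### 2.2 Free parts

We define the free part $H$ separately for each lower-level problem. *The problem on a class $\mathcal H$* consists of all instances whose free part is isomorphic to a member of $\mathcal H$.

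**Example: shortest path.** In PISPP-W+, the solutions are the $s$-$t$-paths of a DAG. Keep the arcs that lie on some completion and contract the required ones. The result $H$ is a DAG whose source-sink paths correspond to the completions.

**Example: assignment.** In PIAP-W+, the solutions are the perfect matchings of a bipartite graph. The free part is formed by the edges that lie in some but not all completions. Its perfect matchings correspond to the completions.

**Example: min cut.** In PIMCP-W+, the weights are non-negative arc capacities, and certain vertices are required to lie on the source or the sink side of an $s$-$t$-cut. The free part is the subgraph induced by the remaining vertices. A completion assigns each of them to a side.

In these three cases, $N(H)$ denotes the number of completions, which depends only on $H$. We write $n=|V(H)|$ and ignore the trivial case $n<2$.

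**Example: min spanning tree.** Here $R$ is a forest in a connected graph $G$. The free part is the simple graph underlying $G/R$.

**Example: min matroid basis.** Here $R$ is independent in a matroid $M$. The free part is the simplification of $M/R$, obtained by deleting loops and keeping one element of each parallel class.

### 2.3 Complexity assumptions

Besides $\mathrm{FPT}\ne\mathrm W[1]$, we use the exponential time hypothesis (ETH) and its strong form (SETH) [11]. An arbitrary class of graphs may be undecidable and may have huge gaps between its members. To cover all classes in Section 3, we use the following versions.

Say that $q$-SAT is *infinitely often solvable in time $2^{\delta\nu}$* if, for infinitely many $\nu$, one algorithm decides all $q$-CNF formulas with $\nu$ variables in time $O(2^{\delta\nu})$. The algorithm may use an advice string of length $2^{o(\nu)}$ that depends only on $\nu$.

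- **ETH\*:** There is a $\delta>0$ such that 3-SAT is not infinitely often solvable in time $2^{\delta\nu}$.
- **SETH\*:** For every $\delta<1$ there is a $q$ such that $q$-SAT is not infinitely often solvable in time $2^{\delta\nu}$.

We call $\mathcal H$ *constructible* if, given $\nu$, one can compute in time $2^{o(\nu)}$ a member $H$ with $2^{\nu+1}(n+1)\le N(H)\le 2^{(1+o(1))\nu}$. Examples are chains of diamonds and transitive tournaments for paths, and disjoint 4-cycles and complete bipartite graphs for assignments. For constructible classes, the ordinary hypotheses will suffice.

### 2.4 Existing literature

**Partial inverse problems.** With unrestricted modifications, the partial inverse assignment problem is polynomial [20], whereas the min cut version is strongly $\mathcal{NP}$-hard [7]. Matroids are tractable if only decreases are allowed [21]. With only increases, the spanning tree problem is polynomial for $|R|=1$ and $\mathcal{NP}$-hard in general [15]. The hardness proofs in [14] build on reductions of Lai and Orlin [13]. Grüne et al. [10] prove $\Sigma_2^p$-hardness, in the presence of bounds on the weights, for a large class of $\mathcal{NP}$-hard lower-level problems. To our knowledge, no classification by the free part was known.

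**Related cut problems.** Duan [6] studies the cheapest arc deletion that destroys all $s$-$t$-paths and preserves a path from $s$ to a third vertex $b$. He expresses it as minimizing a cut function over $s$-$b$-paths and proves $\mathcal{NP}$-hardness on planar DAGs. Adding a required arc $(b,t)$ turns this into a special case of PISPP-W+. Thus plain $\mathcal{NP}$-hardness of the test case from [14] is implicit in [6]. Our path construction uses the same cut function, but works for every prescribed free part and determines the exponent.

**Techniques.** The simulation of circuits by flows goes back to Goldschlager, Shaw and Staples [8]. Replacing negations by thresholds on sets of fixed size is an idea of Berkowitz [3]. The lower bound for spanning trees rests on theorems of Grohe [9] and Marx [16]. The one for matroids hides a single circuit from the oracle, in the manner of Jensen and Korte [12].

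## 3 Complexity results for paths, assignments and cuts

**Theorem 3.1.** *Consider PISPP-W+ on DAGs, PIAP-W+ or PIMCP-W+.*

1. *An instance with free part $H$ can be solved in time $N(H)\,m^{O(1)}$.*
2. *Let $\mathcal H$ be a class of free parts on which $N(H)$ is not bounded by a polynomial in $|V(H)|$. Under ETH\*, the problem on $\mathcal H$ is not solvable in polynomial time. Under SETH\*, it is not solvable in time $N(H)^{1-\varepsilon}m^{O(1)}$ for any $\varepsilon>0$.*
3. *For constructible $\mathcal H$, ordinary ETH and SETH suffice. For PIAP-W+, their randomized versions are needed.*

*The lower bounds hold for polynomially bounded non-negative integer weights. For paths and assignments they hold with $|R|=1$, and the required arc of a path can be chosen to enter the sink or to leave the source. For cuts they also hold for approximation within a factor $m^{1-\delta}$, for every fixed $\delta>0$.*

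To prove this, we encode completions as subsets of equal size. For each $H$ we fix a set $\mathcal C$ of completions, a set $T$, an integer $k\geq1$ and an injective map $y\mapsto S(y)$ from $\mathcal C$ to the $k$-subsets of $T$.

- For paths, $T=V(H)$ and $k$ is the most frequent number of vertices on a source-sink path of $H$. The set $\mathcal C$ consists of the paths with $k$ vertices, and $S(y)$ is the vertex set.
- For assignments, number both the rows and the columns of $H$ by $1,\dots,p$. The set $\mathcal C$ consists of all perfect matchings, viewed as permutations $\sigma$. Put $T=[p]\times[p]$, $k=p(p+1)/2$ and $S(\sigma)=\{(i,\ell):\ell\le\sigma(i)\}$.
- For cuts, $T=V(H)$ and $k=\lfloor n/2\rfloor$. Let $S(y)$ be the set of free vertices on the source side, and let $\mathcal C$ consist of the completions with $|S(y)|=k$.

In all cases $|\mathcal C|\ge N(H)/(n+1)$.

A *formula* is a rooted binary tree with variables at the leaves and arbitrary binary Boolean functions at the inner nodes. If its variables are indexed by $T$, we write $\psi(S)$ for its value at the characteristic vector of $S\subseteq T$.

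**Theorem 3.2.** *For each of the three problems, given a free part $H$ and a formula $\psi$ on $T$, one can construct in polynomial time an instance with free part $H$ and an integer $B$ such that every completion $y$ satisfies*
$$\operatorname{inv}(y)\le B\quad\Longleftrightarrow\quad y\in\mathcal C\ \text{ and }\ \psi(S(y))=1 .$$

Section 3.1 provides the common gadget, and Sections 3.2–3.4 prove Theorem 3.2. Section 3.5 deduces Theorem 3.1.

### 3.1 Evaluating formulas by maximum flows

A *network* is a DAG with integer capacities, a set $T$ of *inputs* without ingoing arcs, and a sink $\tau$. Its other vertices are *gates*. For $S\subseteq T$, let $f(S)$ be the maximum value of a flow from $S$ to $\tau$. Equivalently, $f(S)$ is the minimum capacity of the arcs leaving a *cut for $S$*, that is, a vertex set $X$ with $X\cap T=S$ and $\tau\notin X$.

**Lemma 3.3.** *Given $1\le k\le|T|$ and a formula $\psi$ on $T$, one can construct in polynomial time a network with polynomially bounded capacities and positive integers $\alpha,K$ with the following properties.*

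1. *The arcs leaving each input have total capacity $\alpha$.*
2. *If $|S|<k$, then $f(S)=\alpha|S|$.*
3. *If $|S|=k$, then $f(S)=K+1-\psi(S)$.*

In particular, $f(S)\le\alpha|S|$ for all $S$, and $K\le\alpha k$.

*Proof.* By Spira's balancing procedure [18], we may assume that $\psi$ has logarithmic depth and that its root is an inner node. For a node $g$ at distance $j$ from the root, put $c_g=2^j$. These numbers are polynomially bounded.

**Construction of network.** Every gate $z$ has an arc to $\tau$ of capacity $\theta_z$, which is omitted if $\theta_z=0$. Every node $g$ of $\psi$ has two gates $g^0$ and $g^1$.

Let $g$ be a leaf with the variable of $v\in T$. Both of its gates receive an arc of capacity $c_g$ from every input other than $v$. In addition, $g^1$ receives an arc of capacity $2c_g$ from $v$. We set $\theta_{g^1}=kc_g$ and $\theta_{g^0}=(k-1)c_g$.

Let $g$ be an inner node with children $a,b$ and function $\gamma$. It has four further gates $g^{ij}$, $i,j\in\{0,1\}$, each with $\theta_{g^{ij}}=c_g$. We add the arcs
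$$(a^i,g^{ij}),\qquad (b^j,g^{ij}),\qquad (g^{ij},g^{\gamma(i,j)}),$$
each of capacity $c_g$. We set $\theta_{g^0}=\theta_{g^1}=0$, except that $\theta_{g^0}=1$ if $g$ is the root.

Property 1 holds with $\alpha=2\sum_{g\text{ leaf}}c_g$. Let $o_z$ be the total capacity from a gate $z$ to other gates. Then $o_z=c_g$ for every gate $z$ of a node $g$, except that $o_z=0$ for the gates $g^0,g^1$ of the root.

**Optimality criterion.** Let $X$ be a cut for $S$, and let $I_z$ be the capacity of the arcs from $X$ to the gate $z$. Suppose that
$$I_z\ge\theta_z+o_z\ \text{ for } z\in X,\qquad I_z\le\theta_z\ \text{ for } z\notin X. \tag{1}$$
Saturate every arc with tail in $X$, and let each gate outside $X$ pass its inflow directly to $\tau$. By (1), this respects the capacities, and no gate emits more than it receives. Discarding the excess gives a flow from $S$ whose value equals the capacity of $X$. Hence $X$ is a minimum cut and
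$$f(S)=\sum_z\min\{I_z,\theta_z\}.$$

**Small sets.** Let $|S|<k$ and $X=S$. For a leaf $g$ we have $I_{g^1}\le(|S|+1)c_g\le\theta_{g^1}$ and $I_{g^0}\le|S|c_g\le\theta_{g^0}$. All other gates have $I_z=0$. So (1) holds, and property 2 follows.

**Sets of size $k$.** Let $x(g)$ be the value of node $g$ at $S$. Let $X$ consist of $S$, all gates $g^{x(g)}$, and the gate $g^{x(a)x(b)}$ of each inner node $g$ with children $a,b$.

For a leaf, $I_{g^1}=(k+x(g))c_g$ and $I_{g^0}=(k-x(g))c_g$. Thus the gate in $X$ has $I_z=\theta_z+c_g$ and the other one has $I_z=\theta_z$. Together they contribute $(2k-1)c_g$ to the sum.

For an inner node, the four gates $g^{ij}$ have inflow capacities $2c_g,c_g,c_g,0$, and only the first of them lies in $X$. They contribute $3c_g$. Among $g^0,g^1$, the gate in $X$ has $I_z=c_g$ and the other one has $I_z=0$. These two contribute nothing, except for one unit if $g$ is the root and $x(g)=0$.

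So (1) holds, and property 3 follows with $K=(2k-1)\sum_{g\text{ leaf}}c_g+3\sum_{g\text{ inner}}c_g$. □

In the next two subsections, a *bundle* from $u$ to $v$ of multiplicity $c$ and length $\ell$ consists of $c$ paths $u\to z\to v$ with new middle vertices. On each path, the first arc has weight $\ell$ and the second has weight $0$.

### 3.2 Shortest path (PISPP-W+)

**Construction of instance.** Number the vertices of $H$ topologically by $1,\dots,n$, and put $s=1$. Take the network of Lemma 3.3 for $\psi$, with inputs $T=V(H)$ and sink $\tau=t$. Set
$$\Lambda=\alpha n+1,\qquad L=4\Lambda n^2,\qquad \mu=4|A(H)|+1 .$$
The instance has four parts.

- Each arc $(u,v)$ of $H$ has weight $v-u-1$.
- The only required arc is $(n,t)$, of weight $L$.
- The network is extended by an arc of capacity $\Lambda$ from each input to $t$. Then every network arc of capacity $c$ is replaced by a bundle of multiplicity $\mu c$ and length $0$.
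- A *bypass* bundle from $s$ to $t$ has multiplicity $2\Lambda\mu L$ and length $L+n-k$.

The graph is acyclic and no path returns to $H$ after leaving it, so the free part is $H$. A completion $P$ whose vertex set in $H$ is $S$ has weight $L+n-|S|$. Define
$$g(S)=f(S)+\Lambda|S|+2\Lambda(k-|S|)^+=f(S)+\Lambda k+\Lambda\,\big||S|-k\big| .$$

**Claim.** $\mu L\,g(S)\le\operatorname{inv}(P)<\mu L\,(g(S)+1)$, and the upper bound is witnessed by an integral $w$.

**Lower bound.** The bundles of the extended network contain $\mu(f(S)+\Lambda|S|)$ arc-disjoint paths from $S$ to $t$. Prefix each of them by the initial part of $P$ that ends at its first vertex. The resulting $s$-$t$-path is shorter than $P$ by at least $L$, so its arcs outside $P$ must be raised by at least $L$ in total. Likewise, each bypass path must be raised by $(k-|S|)^+$. All these arc sets are disjoint, and summing gives $\mu L\,g(S)$.

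**Upper bound.** Take a minimum cut for $S$ in the extended network. Raise by $L+n$ the first arc of every path in the bundles leaving this cut, and also every arc of $H$ that is not on $P$. Raise each bypass path by $(k-|S|)^+$. Then no bypass path is shorter than $P$, and any other path different from $P$ contains an arc raised by $L+n$. So $P$ is a shortest path. The cost is at most
$$\mu L\,g(S)+n\mu\,(f(S)+\Lambda|S|)+(L+n)|A(H)| .$$
The second term is at most $2\Lambda n^2\mu=\mu L/2$. The third is at most $2L|A(H)|<\mu L/2$. This proves the claim.

If $|S|=k$ and $\psi(S)=1$, then $g(S)=K+\Lambda k$. Otherwise $g(S)\ge K+\Lambda k+1$, because $\Lambda\ge K+1$. Hence Theorem 3.2 holds with $B=\mu L(K+\Lambda k+1)-1$.

To obtain a required arc at the source, apply the construction to the reverse of $H$ and then reverse all arcs. □

### 3.3 Assignment (PIAP-W+)

Every vertex of $H$ is covered by every completion, so vertex sets carry no information here. We read the matching from the dual variables instead.

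**Construction of instance.** Give the edge between row $i$ and column $j$ of $H$ the weight $j$. Put $\mu=p|E(H)|+1$, and take the network of Lemma 3.3 for $\psi$. We first form an auxiliary digraph.

- A network arc of capacity $c$ that leaves the input $(i,\ell)$ becomes a bundle of multiplicity $\mu c$ and length $\ell-1$ that leaves row $i$.
- Every other network arc of capacity $c$ becomes a bundle of multiplicity $\mu c$ and length $0$.
- From $\tau$ to every column we add a bundle of multiplicity $\mu\alpha p$ and length $0$.

Rows are left vertices and columns are right vertices. Every other vertex $z$ is split into a left copy $z^+$ and a right copy $z^-$, joined by an edge of weight $0$. An arc $(u,v)$ becomes an edge of the same weight between the left copy of $u$ and the right copy of $v$, where a row or column is its own copy. The only required edge is $\tau^+\tau^-$.

Every completion contains all edges $z^+z^-$. Indeed, if $z$ is a middle vertex of a bundle leaving $\tau$, then the only neighbours of $z^-$ are $\tau^+$ and $z^+$. The remaining vertices $z$ are handled in reverse topological order: all neighbours of $z^+$ other than $z^-$ are then already matched. So the free part is $H$.

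**Claim.** Put $K'=\alpha\sum_{q\ge1}\sum_{j=1}^p(j-q)^+$ and $g(\sigma)=f(S(\sigma))+K'$. The completion $y$ given by $\sigma$ satisfies $\mu g(\sigma)\le\operatorname{inv}(y)<\mu(g(\sigma)+1)$, and the upper bound is witnessed by an integral $w$.

By LP duality for bipartite perfect matchings,
$$\operatorname{inv}(y)=\min_h\Big\{\sum_{uv\notin y}(h_u-h_v-d_{uv})^+\;:\;h_u-h_v=d_{uv}\ \ \forall uv\in y\Big\}, \tag{2}$$
where $u$ denotes the left and $v$ the right end of an edge. We call $h$ the *height*. The two copies of a split vertex have the same height, and we normalize $h_\tau=0$. If $\eta_i$ is the height of column $\sigma(i)$, then row $i$ has height $\sigma(i)+\eta_i$.

A bundle from $u$ to $v$ of multiplicity $c$ and length $\ell$ contributes at least $c(h_u-h_v-\ell)^+$ to (2). Equality holds if its middle vertices have height $h_v$.

On the network, define $\hat h_{(i,\ell)}=\sigma(i)-\ell+1$ for the inputs and $\hat h=h$ for the gates and $\tau$. Let $X_\theta=\{v:\hat h_v>\theta\}$. With $c_{uv}$ denoting the network capacities, put
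$$\Phi=\sum_{(u,v)}c_{uv}(\hat h_u-\hat h_v)^+=\int_{-\infty}^{\infty}\operatorname{cap}(X_\theta)\,d\theta ,$$
where $\operatorname{cap}(X)$ is the capacity of the arcs leaving $X$.

**Lower bound.** If all $\eta_i$ were zero, the network bundles would contribute at least $\mu\Phi$. The bundles leaving row $i$ have total multiplicity $\mu\alpha p$. So the actual value of $\eta_i$ lowers this estimate by at most $\mu\alpha p(-\eta_i)^+$. The bundle from $\tau$ to column $\sigma(i)$ contributes at least that amount. Hence the objective in (2) is at least $\mu\Phi$.

For an integer $q\ge0$ and $\theta\in[q,q+1)$, the set $X_\theta$ is a cut for $\{(i,\ell):\ell\le\sigma(i)-q\}$. For $q=0$ this set is $S(\sigma)$. For $q\ge1$ it has $\sum_j(j-q)^+<k$ elements, because $\sigma$ is a permutation. Lemma 3.3 now gives $\Phi\ge f(S(\sigma))+K'$.

**Upper bound.** Give all columns height $0$. Give the gates of a minimum cut for $S(\sigma)$ height $1$ and the other gates height $0$. Give each middle vertex the height of the head of its bundle.

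For $\theta<0$, no arc leaves $X_\theta$. For $0\le\theta<1$, the set $X_\theta$ is the chosen minimum cut. For $\theta\ge1$, it contains only inputs. Therefore $\Phi=g(\sigma)$, and all bundles together contribute $\mu g(\sigma)$. An edge $ij$ of $H$ contributes $(\sigma(i)-j)^+<p$, so these edges add less than $\mu$. This proves the claim.

Theorem 3.2 follows with $B=\mu(K+K'+1)-1$. □

### 3.4 Min cut (PIMCP-W+)

**Construction of instance.** Apply Lemma 3.3 to $\neg\psi$, with inputs $\{v':v\in V(H)\}$ and sink $\tau=t$. Identifying $v'$ with $v$, we have $f(S)=K+\psi(S)$ for $|S|=k$. Put $c=\alpha n+1$ and $B=cn$, and let $\lambda>B$ be an integer.

A *long arc* is a path of $\lambda$ arcs with equal capacity, whose inner vertices are required on the same side as its ends. Sending one unit more than its capacity costs $\lambda$. The instance is built as follows.

- The vertices $s$ and $a$ are required on the source side. They are joined by a long arc $(s,a)$ of capacity $n-k$.
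- The network and a new vertex $z$ are required on the sink side. All network arcs are long. There are long arcs $(v',z)$ of capacity $c$ and a long arc $(z,t)$ of capacity $ck-K-1\geq0$.
- Each $v\in V(H)$ has ordinary arcs $(a,v)$ of capacity $1$, $(v,v')$ of capacity $c$, and $(s,v)$, $(v,t)$ of capacity $0$. The arcs of $H$ have capacity $0$.

The free part is $H$. Let $y$ be a completion and $S$ its set of free vertices on the source side. Recall that a cut is minimum if and only if some feasible flow saturates its forward arcs and vanishes on its backward arcs.

**Claim.** If $|S|=k$ and $\psi(S)=1$, then $\operatorname{inv}(y)\le B$. Otherwise $\operatorname{inv}(y)\ge\lambda$.

**Forward direction.** Let $|S|=k$ and $\psi(S)=1$. For $v\notin S$, raise $(v,t)$ by $1$ and send one unit along $s,a,v,t$. For $v\in S$, raise $(s,v)$ by $c$ and send $c$ units along $s,v,v'$. The network carries $K+1$ of these $ck$ units to $t$, taking at most $\alpha<c$ from each input. The rest goes through $z$. This flow shows that the cut is minimum, at cost $ck+n-k\le B$.

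**Backward direction.** Suppose that the cut is minimum after an increase $w$, and take a flow that saturates its forward arcs.

If $|S|<k$, then at least $n-k+1$ units leave $a$. They all use the long arc $(s,a)$, so the cost is at least $\lambda$.

If $|S|\ge k$, let $X$ be a minimum cut for $S$ in the network. At least $c|S|$ units enter $X\cup\{z\}$. They can leave this set only through long arcs, whose original capacities sum to $f(S)+ck-K-1$. These capacities are therefore exceeded by at least
$$c(|S|-k)+K+1-f(S).$$
This is at least $1$ if $|S|>k$, since $f(S)<c$. It equals $1$ if $|S|=k$ and $\psi(S)=0$. In both cases the cost is at least $\lambda$.

This proves the claim, and $\lambda=B+1$ completes the proof of Theorem 3.2. □

### 3.5 From satisfiability to completions

It remains to use nearly all of the $\log_2N(H)$ bits that a completion carries.

**Lemma 3.4.** *Let $2^{\nu+1}(n+1)\le N(H)$. One can construct in randomized polynomial time at most $\nu+2$ maps $\pi_j:\{0,1\}^T\to\{0,1\}^\nu$, each coordinate given by a formula, such that with probability at least $3/4$*
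$$\bigcup_j\{\pi_j(S(y)):y\in\mathcal C\}=\{0,1\}^\nu .$$
*For paths and cuts, a single such map can be constructed deterministically.*

*Proof.* We have $|\mathcal C|\ge2^{\nu+1}$. Let $\pi$ be a uniformly random affine map over $\mathbb F_2$. Its values at distinct points are uniform and pairwise independent [4]. Thus the number of $y\in\mathcal C$ that are mapped to a given vector has mean at least $2$ and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $1/2$. With $\nu+2$ independent maps, a union bound over all $2^\nu$ vectors gives failure probability at most $1/4$. Each coordinate is a parity and has a small formula.

For paths, let $P_i(u)$ be the number of paths with $i$ vertices from $u$ to the sink of $H$. These numbers can be computed by dynamic programming. The lexicographic rank of a path $v_1<\dots<v_k$ within $\mathcal C$ is
$$\sum_{j=1}^{k-1}\ \sum_{u<v_{j+1},\ (v_j,u)\in A(H)}P_{k-j}(u).$$
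This is a sum of polynomially many precomputed numbers, one for each triple $(j,v,v')$. Such a number is included exactly if $v$ and $v'$ are the $j$-th and $(j+1)$-th smallest elements of $S$. Counting and iterated addition have circuits of logarithmic depth, hence formulas of polynomial size, which can be built in polynomial time [19]. The $\nu$ lowest bits of the rank take all values.

For cuts, rank the $k$-subsets in the same way, viewing them as paths in a transitive tournament with an extra source and sink. □

*Proof of Theorem 3.1.* For part 1, branch on lower-level variables and discard nodes without a completion. This test takes polynomial time for all three problems, so the search tree has $N(H)m^{O(1)}$ nodes. Each leaf is a complete inverse problem and is solved in polynomial time [1], [14, Theorem 2.6].

For part 2, choose $H_i\in\mathcal H$ with $n_i\ge2$ vertices and $N(H_i)\ge n_i^{\,i}$. Put
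$$\nu_i=\Big\lfloor\log_2\frac{N(H_i)}{n_i+1}\Big\rfloor-1.$$
Then $\nu_i\to\infty$, $n_i=2^{o(\nu_i)}$ and $N(H_i)=2^{(1+o(1))\nu_i}$. As advice for $\nu_i$, use $H_i$ together with a successful choice of the maps in Lemma 3.4.

Given a $q$-CNF formula $\varphi$ with $\nu_i$ variables, apply Theorem 3.2 to $\psi=\bigvee_j\varphi\circ\pi_j$. The resulting instance has free part $H_i$ and size $2^{o(\nu_i)}$. It satisfies $\mathrm{OPT}\le B$ if and only if $\varphi$ is satisfiable. A polynomial algorithm would therefore decide $\varphi$ in time $2^{o(\nu_i)}$, contradicting ETH\*. Running time $N(H)^{1-\varepsilon}m^{O(1)}$ would give time $2^{(1-\varepsilon+o(1))\nu_i}$ for every fixed $q$, contradicting SETH\*.

For part 3, compute $H$ and the maps instead of receiving them as advice. This works for every $\nu$, and it is deterministic for paths and cuts.

The restrictions on the weights and on $R$ are visible in the constructions. In Section 3.4, the size of the instance is $\lambda$ times a polynomial in $n$ and the size of $\psi$, up to logarithmic factors, while $B$ does not depend on $\lambda$. A sufficiently large polynomial $\lambda$ thus gives $\lambda/B>m^{1-\delta}$, which proves the statement on approximation. □

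For paths the reduction is deterministic, and a chain of $j$ diamonds has $3j+1$ vertices and $2^j$ paths. This settles the test case from [14] in a restricted form.

**Corollary 3.5.** *PISPP-W+ on DAGs is $\mathcal{NP}$-complete even if $R$ is a single arc leaving the source and the free part is a chain of diamonds.*

## 4 Spanning trees with only weight increases

**Theorem 4.1.** *The partial inverse min spanning tree problem with only weight increases can be solved in time $m^{O(\omega+1)}$, where $\omega$ is the treewidth of the free part $H$.*

*Let $\mathcal H$ be a recursively enumerable class of connected graphs of unbounded treewidth. Then the problem on $\mathcal H$ is not solvable in polynomial time unless $\mathrm{FPT}=\mathrm W[1]$. Under ETH, it is not solvable in time $F(H)\,m^{o(\omega/\log\omega)}$ for any function $F$. Both lower bounds hold for weights in $\{0,1\}$.*

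The algorithm allows any number of required edges, and $G=(V,E)$ itself may have large treewidth. It uses the classical correspondence between minimum spanning trees and ultrametrics.

### 4.1 Reformulation via labelings

Write $R=\{r_1,\dots,r_\rho\}$ with $d_{r_1}\le\dots\le d_{r_\rho}$. Put $\delta(i)=d_{r_i}$ and $\delta(0)=-\infty$. By *components* we mean those of $(V,R)$, including isolated vertices.

Let $W$ be a union of components. A *labeling* of $W$ is a symmetric map $u:W\times W\to\{0,\dots,\rho\}$ with
$$u(x,x)=0,\qquad u(x,z)\le\max\{u(x,y),u(y,z)\},\qquad u(r_i)=i\ \text{ for all } r_i \text{ inside } W .$$
The last two conditions imply:

(∗) The ends of $r_i$ are not joined by a path on which all labels are smaller than $i$.

**Lemma 4.2.** *$\mathrm{OPT}$ is the minimum of $\sum_{e\in E\setminus R}(\delta(u(e))-d_e)^+$ over all labelings $u$ of $V$.*

*Proof.* Let $y\supseteq R$ be a minimum spanning tree for $d+w$. Define $u(x,x')$ as the largest index of a required edge on the $x$-$x'$-path in $y$, or $0$ if there is none. This is a labeling. Edges of $y\setminus R$ have label $0$. For $e\notin y$, optimality of $y$ gives $d_e+w_e\ge\delta(u(e))$. So the cost of $u$ is at most $\sum_ew_e$.

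Conversely, given $u$, set $w_e=(\delta(u(e))-d_e)^+$ for $e\notin R$ and $w_e=0$ for $e\in R$. Run Kruskal's algorithm on $d+w$. Break ties in favour of required edges, and among those by index. An edge $e\notin R$ scanned before $r_i$ has $\delta(u(e))\le d_e+w_e<\delta(i)$, so $u(e)<i$. Earlier required edges also have labels smaller than $i$. By (∗), the edge $r_i$ is accepted. □

**Lemma 4.3.**

1. *A union $W$ of $q$ components has at most $|V|^{3(q-1)}$ labelings, and they can be listed in time $|V|^{O(q)}$.*
2. *Labelings of $W_1$ and $W_2$ that agree on $W_1\cap W_2$ have a common extension to a labeling of $W_1\cup W_2$.*

*Proof.* 1. Run Kruskal's algorithm on the complete graph on $W$ with weights $u$, scanning $r_i$ first among the pairs with label $i$. By (∗), the resulting tree contains all required edges inside $W$, and therefore exactly $q-1$ further pairs. The label of any pair equals the largest label on its tree path. It is at most this value by the ultrametric inequality, and at least this value by minimality of the tree. Thus $q-1$ pairs and their labels determine $u$. We can try all such choices and test each of them.

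2. Consider sequences from $x$ to $x'$ in which any two consecutive vertices lie both in $W_1$ or both in $W_2$. Let $u(x,x')$ be the minimum, over these sequences, of the largest label of a step. If there is no sequence, let $u(x,x')=\rho$. Then $u$ satisfies the ultrametric inequality.

Let $x,x'\in W_1$. Every excursion of a sequence into $W_2\setminus W_1$ starts and ends in $W_1\cap W_2$. It can be replaced by a single step without increasing the largest label. Hence $u$ extends the labeling of $W_1$, and by symmetry that of $W_2$. Every required edge inside $W_1\cup W_2$ lies inside one of the two sets, so $u$ is a labeling. □

### 4.2 Dynamic programming

*Proof of the upper bound in Theorem 4.1.* Compute a tree decomposition of $H$ of width $\omega$ in time $m^{O(\omega+1)}$ [2]. For a bag $b$, let $W_b$ be the union of its at most $\omega+1$ components. Assign every edge of $E\setminus R$ to one bag $b$ such that $W_b$ contains both of its ends.

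Choose a labeling of each $W_b$ so that adjacent bags agree on their intersection. Every labeling of $V$ gives such a choice. Conversely, add the bags one at a time, starting from a root. Each new bag meets the earlier ones only inside its parent. So by Lemma 4.3, every such choice extends to a labeling of $V$.

The cost in Lemma 4.2 is a sum over the bags, and each bag has at most $|V|^{3\omega}$ labelings. Dynamic programming from the leaves to the root finds a cheapest consistent choice in time $m^{O(\omega+1)}$. □

### 4.3 Hardness for unbounded treewidth

A *binary constraint satisfaction problem* on a graph $Q$ specifies a domain $D$ and a set of allowed pairs of values for each edge. It asks for a map $V(Q)\to D$ that gives an allowed pair on every edge. We use the following results for a recursively enumerable class of graphs $Q$ of unbounded treewidth. The problem has no algorithm with running time $F(Q)m^{O(1)}$ unless $\mathrm{FPT}=\mathrm W[1]$ [9]. Under ETH, it has none with running time $F(Q)m^{o(\operatorname{tw}(Q)/\log\operatorname{tw}(Q))}$ [16].

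*Proof of the lower bounds in Theorem 4.1.* The treewidth of a graph is attained by one of its blocks. So the 2-connected blocks $Q$ of members $H\in\mathcal H$ with $\operatorname{tw}(Q)=\operatorname{tw}(H)$ form a recursively enumerable class of unbounded treewidth. Take a constraint satisfaction instance on such a $Q$, where without loss of generality every edge allows some pair. Find a corresponding $H$ in time that depends only on $Q$.

**Construction of instance.** Replace each $i\in V(Q)$ by a path of required edges on the vertices $(i,a)$, $a\in D$. For each edge $ij$ of $Q$ and each allowed pair $(a,b)$, add an edge $(i,a)(j,b)$ of weight $0$. Keep the other vertices and edges of $H$, attaching an edge at $i\in V(Q)$ to an arbitrary vertex of its path. These edges and all required edges have weight $1$. The free part is $H$. Let $\beta$ be the number of edges of weight $0$.

**Claim.** The constraints are satisfiable if and only if $\mathrm{OPT}\le\beta-|E(Q)|$.

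**Forward direction.** Given a solution $(a_i)$, raise all edges of weight $0$ to $1$, except for the edges $(i,a_i)(j,a_j)$ with $ij\in E(Q)$. The remaining edges of weight $0$ touch each required path in one vertex. So Kruskal's algorithm, preferring required edges in ties, accepts all of $R$.

**Backward direction.** Take an optimal labeling, and let $Z$ be the set of edges with weight $0$ and label $0$. The cost is $\beta-|Z|$, so $|Z|\ge|E(Q)|$. No cycle in $Z\cup R$ contains a required edge, since the one of largest index would violate (∗). Hence $Z$ has at most one edge between any two required paths, and therefore exactly one for each edge of $Q$.

Any two edges of $Q$ at a vertex $i$ lie on a common cycle of $Q$. This cycle lifts to a cycle in $Z\cup R$, which cannot contain a required edge. So the two corresponding edges of $Z$ meet the path of $i$ in the same vertex $(i,a_i)$. The values $a_i$ satisfy all constraints. □

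## 5 Matroids with only weight increases

Matroids are given by an independence oracle; for terminology, see [17]. The *circumference* of a matroid is the largest size of a circuit, or $0$ if there is none.

**Theorem 5.1.** *For every $c\ge2$, the partial inverse min basis problem with only weight increases can be solved in time $m^{O(c^3)}$ if the free part has circumference at most $c$.*

*For every fixed simple matroid $H$ with a circuit of size $c\ge3$, every algorithm for instances with free part $H$ needs $\Omega(m^c)$ oracle queries. This includes bounded-error randomized algorithms, and it holds even for $|R|=1$ and weights in $\{0,1\}$.*

*Consequently, the problem on a class $\mathcal H$ is solvable in polynomial time if and only if $\mathcal H$ has bounded circumference.*

A basis $y$ has minimum weight exactly if every $e\notin y$ is a heaviest element of its fundamental circuit $C(e,y)$. Therefore
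$$\operatorname{inv}(y)=\sum_{e\notin y}\Big(\max_{e'\in C(e,y)}d_{e'}-d_e\Big). \tag{3}$$

### 5.1 Branching and decomposition

The algorithm branches on follower variables, as in [14], and splits the free part whenever it becomes disconnected. Its depth is controlled by a result of Seymour.

**Lemma 5.2** (Seymour, see [5]). *If $C$ is a largest circuit of a connected matroid $M'$, then every circuit of $M'/C$ has fewer than $|C|$ elements.*

*Proof of the upper bound in Theorem 5.1.* All circuits of $M/R$ have size at most $c$.

**Decomposition.** Let $E_1,\dots,E_q$ be the connected components of $M/R$. A completion has the form $y=R\cup J_1\cup\dots\cup J_q$, where each $J_i$ is an arbitrary basis of $(M/R)|E_i$. For $e\in E_i\setminus J_i$, the set $C(e,y)\setminus R$ is a circuit of $M/R$ and thus lies in $E_i$. By (3), $\mathrm{OPT}$ is the sum of the optima of the instances $(M|(R\cup E_i),R)$. A component with one element has only one completion and is solved directly.

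**Branching.** Now let $M'=M/R$ be connected with at least two elements. Find a largest circuit $C$ by trying all sets of size at most $c$, and put $c'=|C|\geq2$.

Every basis $J$ of $M'$ contains a set $J'$ of at most $c'(c'-1)$ elements that spans $C$. Indeed, each element of $C$ is spanned by at most $c'-1$ elements of $J$. We branch on all independent sets $J'$ of $M'$ of at most this size that span $C$. For each of them we solve $(M,R\cup J')$ recursively, and we return the best result. Every completion is covered by some branch.

**Running time.** The elements of $C\setminus J'$ are loops of $M'/J'$. Deleting them leaves $M'/(J'\cup C)$, which is a minor of $M'/C$. By Lemma 5.2, the circumference of $M'/J'$ is therefore smaller than $c'$. So the recursion has depth at most $c$. Each call takes time $m^{O(c^2)}$ and creates $m^{O(c^2)}$ subproblems. □

### 5.2 Oracle lower bound

*Proof of the lower bound in Theorem 5.1.*

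**Construction of instance.** Let $C$ be a circuit of $H$ of size $c$. Replace each element of $C$ by $q$ parallel copies, and call the resulting matroid $M_0$. The $cq$ copies are *light* and have weight $0$. All other elements have weight $1$, as does a new element $r$. Put $R=\{r\}$.

Choosing one copy of each element of $C$ gives $q^c$ circuits $Z$ of $M_0$. We define matroids $M_\bullet$ and $M_Z$ on $E(M_0)\cup\{r\}$. For $X\subseteq E(M_0)$:

- In both matroids, $X\cup\{r\}$ is independent if and only if $X$ is independent in $M_0$.
- In $M_\bullet$, the set $X$ is independent if and only if it has nullity at most one in $M_0$.
- In $M_Z$, the set $X$ is independent if and only if it has nullity at most one in $M_0$ and does not contain $Z$.

These are matroids: their duals arise from $M_0^*$ by adding $r$ freely, respectively freely on the hyperplane $E(M_0)\setminus Z$ [17, Section 7.2]. Contracting $r$ gives $M_0$ in each case, so the free part is $H$.

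**Optimal values.** Let $J\cup\{r\}$ be a completion and $e\in E(M_0)\setminus J$. In $M_\bullet$, the fundamental circuit of $e$ contains $r$. By (3), the inverse cost is thus the number of light elements outside $J$. The light elements have rank $c-1$ in $M_0$, so $\mathrm{OPT}=cq-c+1$.

In $M_Z$, choose $e\in Z$ and a basis $J\supseteq Z\setminus\{e\}$ of $M_0$. The fundamental circuit of $e$ is now $Z$, so $e$ costs nothing. Hence $\mathrm{OPT}\le cq-c$.

**Number of queries.** A query distinguishes $M_Z$ from $M_\bullet$ only if it is a set of nullity one in $M_0$ whose unique circuit is $Z$. Each query does so for at most one $Z$. Consider an algorithm that is correct with probability at least $2/3$, run on $M_\bullet$. For every $Z$, it must make a distinguishing query with probability at least $1/3$. Its expected number of queries is therefore at least $q^c/3$. For fixed $H$, we have $m=O(q)$. □

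## 6 Conclusion

We determined which conditions on the free part make PICP-W+ tractable for five lower-level problems, under the assumptions stated in Theorems 3.1, 4.1 and 5.1. For shortest paths on DAGs, assignments and min cuts, no such condition improves substantially on enumerating the completions. Better worst-case guarantees must therefore use the rest of the instance as well. For spanning trees, branching may stop as soon as the free part has small treewidth. For general matroids, it may stop as soon as all circuits of the free part are short.

Some questions remain. The exponent for matroids lies between $c$ and $O(c^3)$. Our reduction for assignments is randomized, and a deterministic version of Lemma 3.4 for arbitrary bipartite graphs would remove this. Finally, one may ask for a classification that restricts the free part and its surroundings together.
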